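# The Price of Representation Error in Generative Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much accuracy is lost in principal component analysis with a generative prior when the leading eigenvector lies at distance $\eta$ from the range of the generator. The existing bound on this loss is of order $\sqrt\eta$. We find the minimax error, with its exact leading constant, for $m$ Gaussian samples in dimension $n$ and $L$-Lipschitz generators with $k$ inputs. The constant drops at each of the infinitely many sample sizes $m_p\asymp n^{1-1/p}(k\log L/\eta^2)^{1/p}$. Between $m_p$ and $m_{p+1}$, the optimal mean squared error is $\eta^2/(1-\rho_p^2)$, where $1/\rho_p$ is an explicit value of the $p$-th Chebyshev polynomial. It is $\eta^2/(1-\rho_p)$ if the estimate must lie in the range of the generator. If, in addition, the failure probability must be exponentially small, the optimal squared error is $\eta^2(1+\rho_p)/(1-\rho_p)$. The usual quadratic estimator is suboptimal in mean square in all of these regimes. Given a warm start and exact projections, a damped projected power method attains both mean-square constants.

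## I. Introduction

Principal component analysis (PCA) estimates the leading eigenvector $\bar x$ of a covariance matrix $\Sigma\in\mathbb R^{n\times n}$ from $m$ samples. When $m\ll n$, this requires prior knowledge about $\bar x$, such as sparsity [2], [3]. Motivated by compressed sensing with generative models [4], Liu, Liu, Ghosh, Han and Scarlett [1] took the prior to be an $L$-Lipschitz map $G$ from a $k$-dimensional ball to the unit sphere. They studied the estimator
$$\hat v\in\arg\max_{w\in \mathrm{Range}(G)} w^T\hat\Sigma w, \tag{1}$$
where $\hat\Sigma$ is the sample covariance matrix. For a constant eigengap, their error bound is of order $\sqrt{k\log L/m}+\sqrt\eta$, where the *representation error* $\eta$ is the distance from $\bar x$ to the range. They proved a near-matching lower bound for the first term.

A trained generator seldom reproduces the signal exactly. The second term is then positive, and it dominates once $m$ is large. One might hope to replace it by $(1+o(1))\eta$, the error of the best point in the range. However, explained variance does not rank candidates by their distance to $\bar x$, since an error along a direction of high variance costs less than an equal error along a direction of low variance. The prior says nothing about these directions, and $m\ll n$ samples are too few to learn them. In this paper, we determine how far the ranking can nevertheless be corrected.

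### A. Related Work

**Structured PCA:** The results of [1] were extended to generalized eigenvalue problems in [5]. That work places the signal in the range, and remarks that representation error can be handled as in [1]. Minimax rates and algorithms for other constraint sets are given in [3], [6], [7], and sparse PCA with a general covariance matrix is revisited in [8]. These works assume that the eigenvector satisfies the constraint. We know of no earlier lower bound in this setting beyond the order of the representation error itself.

**Approximation factors:** In density estimation, the optimal factor multiplying the approximation error is $3$ for proper estimators and $2$ for improper ones [9]. For linear fixed-point equations solved on a subspace, a factor of the form $1/(1-\rho^2)$ appears in [10]. Mou, Pananjady and Wainwright [11] prove that such factors are optimal when the dimension far exceeds the sample size. For the noiseless Rayleigh–Ritz method on a subspace, the spread-to-gap ratio $\kappa$ defined below is a classical factor, and sharper bounds are given in [12]. Our constraint sets are non-convex, and our optimal factors change with the sample size and the complexity of the set.

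**Polynomials of an unknown covariance matrix:** Kong and Valiant [13] estimate the unexplained variance in regression from $o(n)$ samples. They combine polynomial approximation with unbiased moment estimates whose errors scale as $n^{(p-1)/2}/m^{p/2}$, and they give lower bounds for that scalar problem. We take the idea of unbiased polynomial estimates from their work. Chebyshev filtering is standard in eigenvalue computation [14].

**Aggregation and conditional gradients:** Our objective carries a variance penalty of the kind used in $Q$-aggregation [16]. The interpretation of constrained power iterations as Frank–Wolfe steps is from [17], and Lemma 1 is the argument of [18].

### B. Contributions

- We give three estimators whose errors are an explicit constant times $\eta$, plus lower-order terms (Theorem 1).
- We show that two of these guarantees are attained by a damped projected power method (Theorem 2).
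- As our main result, we prove that all three constants are minimax optimal, and we locate the sample sizes at which they change (Theorem 3). The lower bound uses a prior on covariance matrices for which the relevant posterior distributions are exactly Gaussian.

### C. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $B_2^k(r)$ for the ball of radius $r$ in $\mathbb R^k$, and $\mathcal S^{n-1}$ for the unit sphere. The loss $\mathrm d(u,w)$ is the sine of the angle between the lines spanned by $u$ and $w$, with $\mathrm d(0,w)=1$. For unit vectors it equals $\|uu^T-ww^T\|_{\rm F}/\sqrt2$, so it obeys the triangle inequality. The Chebyshev polynomials are given by $T_p(\cos t)=\cos pt$. We write $A\ll B$ for $A/B\to0$. The constant $C$ may change at each appearance. It may depend on parameters described as fixed, but never on $n,m,k,L,r,G,\eta$ or the noise level $\zeta$.

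## II. Problem Setup

We work in the following setting.

- The generator $G:B_2^k(r)\to\mathcal S^{n-1}$ is $L$-Lipschitz, with $Lr\ge1$ and $n\ge3$. We set
$$K=k\log(nLr),\qquad \mathcal W=\mathrm{Range}(G)\cup(-\mathrm{Range}(G)).$$

- The signal $\bar x\in\mathcal S^{n-1}$ satisfies $\min_{w\in\mathcal W}\mathrm d(w,\bar x)\le\eta$. Our estimators do not use $\eta$. Estimators may be randomized, and we call one *proper* if its output lies in $\mathrm{Range}(G)$.

- From the data we form a symmetric matrix $V=\bar V+E$. For a shift $\sigma$, we consider the problem
$$\max_{y\in\mathrm{conv}(\mathcal W)}q_\sigma(y),\qquad q_\sigma(y)=y^T(V-\sigma I)y. \tag{2}$$
A feasible $y$ is *$\tau$-stationary* if $\langle(V-\sigma I)y,w-y\rangle\le\tau$ for all $w\in\mathcal W$. Every maximizer is $0$-stationary.

- Each feasible $y$ is the mean of a finitely supported distribution $\mu$ on $\mathcal W$. To *round* $y$, we draw $\hat w\sim\mu$, and change its sign if needed so that it lies in $\mathrm{Range}(G)$. By Jensen's inequality,
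$$\mathbb E_\mu\,\mathrm d(\hat w,\bar x)^2\le1-\langle y,\bar x\rangle^2. \tag{3}$$

**Remark 1.** The variance of $\mu$ is $1-\|y\|^2$. Thus (2) maximizes $y^T(V-I)y$ with a penalty of $1-\sigma$ times the variance.

Let $\mathcal P_G$ denote projection onto $\mathrm{Range}(G)$. Since the range lies in the sphere, $\mathcal P_G(z)$ maximizes $\langle z,\cdot\rangle$ over it. The method of [1] iterates $w\mapsto\mathcal P_G(Vw)$. We add a shift, and move only part of the way to the projected point.

> **Algorithm 1 (Damped projected power method).**
>
> **Input:** $V$, a shift $\sigma$, a tolerance $\tau>0$, and a distribution $\mu$ on $\mathcal W$ with mean $y$.
>
> **Procedure:** Repeat the following steps.
> 1. Set $z=(V-\sigma I)y$. Let $w$ be whichever of $\mathcal P_G(z)$ and $-\mathcal P_G(-z)$ has the larger inner product with $z$.
> 2. If $\langle z,w-y\rangle\le\tau$, return $y$ and $\mu$.
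> 3. Choose $s\in[0,1]$ maximizing $q_\sigma((1-s)y+sw)$. Set $y\leftarrow(1-s)y+sw$ and $\mu\leftarrow(1-s)\mu+s\delta_w$.

The following lemma, proved in Appendix A, needs no statistical assumptions.

**Lemma 1.** *Let $B=\max_{w,w'\in\mathcal W}|w^T(V-\sigma I)w'|$. Algorithm 1 never decreases $q_\sigma$, and it returns a $\tau$-stationary point after at most $8B^2/\tau^2$ updates.*

## III. Data Models and Examples

**Assumption 1 (on $\bar V$).** For fixed $\rho\in[0,1)$ and $\Phi\ge1$, the symmetric matrix $\bar V$ has eigenvector $\bar x$ with eigenvalue $\phi\in[1,\Phi]$. Its other eigenvalues lie in $[-\rho,\rho]$.

**Assumption 2 (on $E$).** For some $\zeta\in(0,1]$ and all $w_1,w_2,w_3\in\mathcal W$,
$$|w_1^TE(w_2-w_3)|\le\zeta\|w_2-w_3\|+\zeta^2. \tag{4}$$

Taking $w_3=-w_2$ shows that $|y^TEy'|\le2\zeta$ for all $y,y'\in\mathrm{conv}(\mathcal W)$. The claims in the following examples are proved in Appendix B.

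**Example 1 (The model of [1]).** Suppose that Assumptions 1 and 2 of [1] hold, with population eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ and with $\lambda_1,\lambda_2,\lambda_n$ fixed. Symmetrize the data matrix, subtract $\frac{\lambda_2+\lambda_n}2I$, and divide by $\lambda_1-\frac{\lambda_2+\lambda_n}2$. This leaves the quadratic estimator unchanged. Our assumptions then hold with $\zeta=O(\sqrt{K/m})$ and $\frac{1+\rho}{1-\rho}=\frac{\lambda_1-\lambda_n}{\lambda_1-\lambda_2}$. The rank-one spiked and phase retrieval examples of [1] have $\rho=0$.

**Example 2 (Filtered sample covariance).** Fix $0\le a<b<1$ and an integer $p\ge1$. Let $x_1,\dots,x_m$ be i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ has leading eigenvector $\bar x$ and
$$\lambda_1(\Sigma)\in[1,2],\qquad\lambda_2(\Sigma),\dots,\lambda_n(\Sigma)\in[a,b]. \tag{5}$$
Define
$$\kappa=\frac{1-a}{1-b},\qquad \rho_p=\frac1{T_p\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad \epsilon_p=\sqrt{\frac Km\Big(\frac nm\Big)^{p-1}}. \tag{6}$$
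The polynomial $f_p(t)=\rho_pT_p\big(\frac{2t-a-b}{b-a}\big)$ has roots $\theta_1,\dots,\theta_p\in(a,b)$. It satisfies $f_p(1)=1$, and $|f_p|\le\rho_p$ on $[a,b]$.

Form sample covariance matrices $\hat\Sigma_1,\dots,\hat\Sigma_p$ from $p$ disjoint batches of $\lfloor m/p\rfloor$ samples. Let $V$ be the symmetric part of
$$\prod_{j=1}^p\frac{\hat\Sigma_j-\theta_jI}{1-\theta_j}.$$
Then $\bar V=\mathbb EV=f_p(\Sigma)$ satisfies Assumption 1 with $\rho=\rho_p$ and $\Phi=f_p(2)$.

**Lemma 2.** *In Example 2, suppose that $\max\{K,p\}\le m\le n$. With probability at least $1-e^{-K}$, inequality (4) holds with $\zeta=C\epsilon_p$.*

## IV. Main Results

We begin with the global optimizers. The proof is in Appendix D.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) Every maximizer $\hat v$ of $w^TVw$ over $\mathrm{Range}(G)$ satisfies*
$$\mathrm d(\hat v,\bar x)\le\sqrt{\frac{1+\rho}{1-\rho}}\;\eta+C\zeta .$$

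*(b) If $\hat w$ is obtained by rounding a solution of (2) with $\sigma=\rho$, then*
$$\big(\mathbb E_\mu\,\mathrm d(\hat w,\bar x)^2\big)^{1/2}\le\frac{\eta}{\sqrt{1-\rho}}+C(\zeta+\eta^3).$$

*(c) For fixed $\sigma\in(\rho,1)$, every solution $y$ of (2) satisfies*
$$\mathrm d(y,\bar x)\le\frac{\eta}{\sqrt{1-\rho^2/\sigma^2}}+C(\zeta+\eta^3).$$

In Example 1, part (a) already replaces the term $\sqrt\eta$ of [1, Theorem 1] by a term linear in $\eta$. Parts (b) and (c) follow from a lemma on stationary points, which we prove in Appendix C.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold, and fix $\sigma\in[\rho,1)$ and $\nu>0$. If $y$ is $\zeta^2$-stationary and $q_\sigma(y)\ge\nu$, then*
$$\sqrt{1-\langle y,\bar x\rangle^2}\le\sqrt{1+\frac{\sigma+\rho}{2(1-\sigma)}}\;\eta+C(\zeta+\eta^3). \tag{7}$$
*If $\sigma>\rho$, then $y$ also satisfies the bound in Theorem 1(c).*

The lemma also yields a guarantee for Algorithm 1, proved in Appendix D.

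**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Fix $\nu>0$, let $0<\tau\le\zeta^2$, and let $w^{(0)}\in\mathcal W$ satisfy*
$$\langle w^{(0)},\bar x\rangle^2\ge\frac{2\rho}{1+\rho}+\nu .$$
*Run Algorithm 1 from $w^{(0)}$ with shift $\rho$. Its rounded output satisfies the bound in Theorem 1(b). A second run, started at the unrounded output with a fixed shift $\sigma\in(\rho,1)$, satisfies the bound in Theorem 1(c). The two runs use $O(\tau^{-2})$ projections.*

In Example 2 one may take $\tau=1/m$. Like [1, Theorem 2], this result assumes a warm start and exact projections. Unlike that theorem, it allows $\bar x\notin\mathrm{Range}(G)$.

We now turn to optimality. Let $\mathcal C(G,\eta)$ be the set of covariance matrices that satisfy (5) and have representation error at most $\eta$. For $m$ samples from $\mathcal N(0,\Sigma)$, define
$$\mathcal R^{\rm all}=\sup_G\,\inf_{\hat x}\sup_{\Sigma\in\mathcal C(G,\eta)}\mathbb E\,\mathrm d(\hat x,\bar x)^2 .$$
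Here $G$ ranges over the $L$-Lipschitz maps $B_2^k(r)\to\mathcal S^{n-1}$. The estimator knows $G$ and all the parameters, and has unlimited computing power. Define $\mathcal R^{\rm prop}$ in the same way, with $\hat x$ restricted to be proper. Finally, define the high-confidence risk
$$\mathcal R^{\rm conf}=\sup_G\,\inf_{\hat x\text{ proper}}\,\inf\Big\{t:\sup_{\Sigma\in\mathcal C(G,\eta)}\mathbb P\big(\mathrm d(\hat x,\bar x)^2>t\big)\le e^{-K}\Big\}.$$
The level $e^{-K}$ corresponds to the failure probabilities $e^{-\Omega(K)}$ obtained in [1]. Our main theorem is proved in Appendix E.

**Theorem 3.** *Fix $0\le a<b<1$, an integer $p\ge1$, and $c_0>0$. Along any sequence of parameters with $Lr\ge n^{c_0}$ and*
$$\epsilon_p\ll\eta\ll\min\{1,\epsilon_{p+1}\}, \tag{8}$$
*we have*
$$\frac{\mathcal R^{\rm all}}{\eta^2}\to\frac1{1-\rho_p^2},\qquad \frac{\mathcal R^{\rm prop}}{\eta^2}\to\frac1{1-\rho_p},\qquad \frac{\mathcal R^{\rm conf}}{\eta^2}\to\frac{1+\rho_p}{1-\rho_p}.$$

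The condition on $Lr$ is the usual scaling for neural networks [1], [4]. For $\eta\to0$, condition (8) says that
$$m_p\ll m\ll m_{p+1},\qquad\text{where } m_p=n^{1-1/p}(K/\eta^2)^{1/p}.$$
Every one of these regimes is non-empty when $K/\eta^2\ll n$. The first begins where the statistical error $\sqrt{K/m}$ falls below $\eta$, and all of them lie below $m=n$. Since $\rho_p>0$, an error of $(1+o(1))\eta$ is unattainable in all of them.

The three limits form a geometric progression with ratio $1+\rho_p$. Moreover, the identity $T_{2p}=2T_p^2-1$ gives
$$\frac1{1-\rho_p^2}=\frac{1+\rho_{2p}}{1-\rho_{2p}}.$$
Thus, relative to high-confidence proper estimation, being allowed to leave the range is worth exactly a doubling of the degree.

The estimator (1) does not benefit from these transitions, as we show in Appendix F.

**Proposition 1.** *Suppose that $Lr\ge3$, $m\le n$ and $\epsilon_1\ll\eta\ll1$. The mean squared error of (1), in the worst case over $G$ and $\Sigma\in\mathcal C(G,\eta)$, is $(1+o(1))\kappa\eta^2$.*

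For comparison, the three constants of Theorem 3 at $p=1$ are $\frac{(\kappa+1)^2}{4\kappa}$, $\frac{\kappa+1}2$ and $\kappa$.

## V. Numerical Illustration

The table evaluates our formulas for $a=0$ and $b=8/9$, so that $\kappa=9$. The last four columns give limiting squared errors divided by $\eta^2$. They are not simulation results.

| Regime | $\rho_p$ | $\mathcal R^{\rm all}$ | $\mathcal R^{\rm prop}$ | $\mathcal R^{\rm conf}$ | Estimator (1) |
|---|---|---|---|---|---|
| $m_1\ll m\ll m_2$ | $4/5$ | 2.78 | 5 | 9 | 9 |
| $m_2\ll m\ll m_3$ | $8/17$ | 1.28 | 1.89 | 2.78 | 9 |
| $m_3\ll m\ll m_4$ | $16/65$ | 1.06 | 1.33 | 1.65 | 9 |

## VI. Conclusion

We have found the exact worst-case cost of representation error in generative PCA. Although the statistical rate depends on the ambient dimension only logarithmically, the sample size needed to reduce this cost depends on it polynomially. Our results leave open the constants at the transitions $m\asymp m_p$, as well as adaptation to unknown spectral bounds.

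## Appendix A. Proof of Lemma 1 (Termination of Algorithm 1)

Step 1 maximizes $\langle z,\cdot\rangle$ over $\mathcal W$, so the returned point is $\tau$-stationary. At an update, let $g=\langle z,w-y\rangle\in(\tau,2B]$. By bilinearity,
$$q_\sigma(y+s(w-y))\ge q_\sigma(y)+2sg-4Bs^2 .$$
The choice $s=g/(4B)\le1$ gains at least $\tau^2/(4B)$. Since $|q_\sigma|\le B$ on $\mathrm{conv}(\mathcal W)$, there are at most $8B^2/\tau^2$ updates. ∎

## Appendix B. Proofs for the Examples (Including Lemma 2)

We use three standard facts, each valid for $t\ge0$.

- **(F1)** With probability at least $1-2e^{-t}$, all singular values of an $N_1\times N_2$ standard Gaussian matrix, $N_1\ge N_2$, are within $\sqrt{N_2}+\sqrt{2t}$ of $\sqrt{N_1}$ [19, Corollary 5.35].
- **(F2)** With probability at least $1-2e^{-t}$, an $N_1\times N_2$ matrix with independent centered Gaussian entries of variance at most one has norm at most $C(\sqrt{N_1}+\sqrt{N_2}+\sqrt t)$ [20, Theorem 4.4.5].
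- **(F3)** With probability at least $1-2e^{-t}$, the average of $N_1$ independent centered variables of sub-exponential norm at most one has absolute value at most $C(\sqrt{t/N_1}+t/N_1)$ [19, Proposition 5.16].

Let $A_j=(\hat\Sigma_j-\theta_jI)/(1-\theta_j)$ and $\bar A_j=\mathbb EA_j$, so that $\|\bar A_j\|\le C$. Let $X_j$ be the matrix whose rows are the samples in batch $j$. Take $t=C_0K$ for a large constant $C_0$, and fix vectors $s,s'$.

With probability $1-O(e^{-t})$, (F1) gives $\|X_j\|\le C\sqrt n$ and $\|X_js\|\le C\sqrt m\|s\|$. Products of Gaussians are sub-exponential, so (F3) also applies. Together these give
$$\|A_j\|\le \frac{Cn}m,\qquad\|A_js\|\le C\sqrt{\frac nm}\,\|s\|,\qquad|s^T(A_j-\bar A_j)s'|\le C\sqrt{\frac Km}\,\|s\|\|s'\|. \tag{9}$$
Now expand
$$s^T(A_1\cdots A_p-\bar A_1\cdots\bar A_p)s'=\sum_{j=1}^p(A_{j-1}\cdots A_1s)^T(A_j-\bar A_j)\bar A_{j+1}\cdots\bar A_ps' .$$
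The vector $A_{j-1}\cdots A_1s$ is independent of batch $j$. Applying (9) conditionally, one batch at a time, bounds the $j$-th term by $C\epsilon_j\|s\|\|s'\|\le C\epsilon_p\|s\|\|s'\|$. The same holds with $s$ and $s'$ exchanged. Hence, with probability $1-O(e^{-t})$,
$$|s^TEs'|\le C\epsilon_p\|s\|\|s'\|\qquad\text{and}\qquad\|E\|\le Cn^p. \tag{10}$$

Let $\delta=n^{-p-1}$. By the Lipschitz property, $\mathcal W$ has a $\delta$-net $\mathcal M\subseteq\mathcal W$ of size at most $2(1+2Lr/\delta)^k=e^{O(K)}$. For large $C_0$, a union bound shows that (10) holds for all $s\in\mathcal M$ and $s'\in\mathcal M-\mathcal M$, with probability at least $1-e^{-K}$. Replacing $w_1,w_2,w_3$ by their nearest net points gives
$$|w_1^TE(w_2-w_3)|\le C\epsilon_p(\|w_2-w_3\|+2\delta)+4\delta\|E\|.$$
Since $\delta\le\epsilon_p$ and $\delta\|E\|\le C/n\le C\epsilon_p^2$, this proves Lemma 2.

In Example 1, Assumption 2 of [1] supplies (10) on the net with $p=1$, and the same last step applies. ∎

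## Appendix C. Proof of Lemma 3 (Stationary Points)

The bounds increase with $\eta$, so we take $\eta$ to be the exact representation error. We may also assume that $\eta$ and $\zeta$ are below any given constant, since otherwise the bounds exceed one for large $C$.

Choose the sign of $\bar x$ so that $\omega=\langle y,\bar x\rangle\ge0$. Write
$$y=\omega\bar x+y_\perp,\qquad w^*=\sqrt{1-\eta^2}\,\bar x+w_\perp,$$
where $w^*\in\mathcal W$ attains the representation error, $y_\perp,w_\perp\perp\bar x$, and $\|w_\perp\|=\eta$. Let $M$ be the restriction of $\sigma I-\bar V$ to $\bar x^\perp$. Its spectrum lies in $[\sigma-\rho,\sigma+\rho]\subset[0,\infty)$. Therefore $\nu\le q_\sigma(y)\le\Phi\omega^2+2\zeta$, and $\omega$ is bounded below by a positive constant.

Let $\mu$ be a distribution on $\mathcal W$ with mean $y$, and set
$$R^2=\mathbb E_{\mu}\|w-\bar x\|^2=2(1-\omega),\qquad\eta_0^2=\|w^*-\bar x\|^2=2\big(1-\sqrt{1-\eta^2}\big)\le\eta^2+\eta^4 .$$
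Both $1-\omega^2$ and $\mathrm d(y,\bar x)^2$ are at most $\eta^2$ if $R\le\eta_0$, so assume that $R>\eta_0$.

Averaging (4) over two independent draws from $\mu$ gives
$$|y^TE(w^*-y)|\le\zeta\,\mathbb E_\mu\|w-w^*\|+\zeta^2\le2\zeta R+\zeta^2.$$
Stationarity, tested at $w^*$, therefore yields
$$(\phi-\sigma)\,\omega\,\frac{R^2-\eta_0^2}2+y_\perp^TM(y_\perp-w_\perp)\le2\zeta R+2\zeta^2. \tag{11}$$

**Proof of (7).** Completing the square gives
$$y_\perp^TM(y_\perp-w_\perp)\ge-\tfrac14w_\perp^TMw_\perp\ge-\tfrac{\sigma+\rho}4\eta^2.$$
Substituting this into (11) and using $\phi\ge1$, we obtain
$$R^2\le\eta_0^2+\frac{(\sigma+\rho)\eta^2/2+4\zeta R+4\zeta^2}{(1-\sigma)\omega}.$$
This first implies $R\le C(\eta+\zeta)$, and hence $1/\omega\le1+C(\eta+\zeta)^2$. Inserting these two bounds on the right gives
$$R^2\le\Big(1+\frac{\sigma+\rho}{2(1-\sigma)}\Big)\eta^2+C(\eta^4+\eta\zeta+\zeta^2).$$
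Since $1-\omega^2\le R^2$, inequality (7) follows.

**The case $\sigma>\rho$.** Let $A=(1-\rho^2/\sigma^2)^{-1/2}$. Squaring $\|My_\perp-\sigma y_\perp\|\le\rho\|y_\perp\|$ gives a form of Kantorovich's inequality:
$$y_\perp^TMy_\perp\ge\frac{\|My_\perp\|^2+(\sigma^2-\rho^2)\|y_\perp\|^2}{2\sigma}\ge\frac{\|My_\perp\|\,\|y_\perp\|}A .$$
The first term of (11) is positive. Dropping it, we obtain
$$\|My_\perp\|\big(\|y_\perp\|/A-\eta\big)\le C\zeta(\eta+\zeta).$$
Either $\|y_\perp\|\le\eta+\zeta$, or $\|My_\perp\|\ge(\sigma-\rho)(\eta+\zeta)$. In both cases $\|y_\perp\|\le A\eta+C\zeta$. Finally,
$$\mathrm d(y,\bar x)\le\|y_\perp\|/\omega\le A\eta+C(\zeta+\eta^3).\qquad∎$$

## Appendix D. Proofs of Theorems 1 and 2 (Upper Bounds)

As in Appendix C, we take $\eta$ to be exact and $\eta,\zeta$ to be small when proving the error bounds.

**Theorem 1(a).** Choose the signs of $\hat v$ and $w^*$ so that both have non-negative inner product with $\bar x$. With $\hat d=\mathrm d(\hat v,\bar x)$, we then have $\|\hat v-w^*\|\le\sqrt2(\hat d+\eta)$. Every unit vector $w$ satisfies
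$$(\phi-\rho)\,\mathrm d(w,\bar x)^2\le\phi-w^T\bar Vw\le(\phi+\rho)\,\mathrm d(w,\bar x)^2.$$
The optimality of $\hat v$ therefore gives
$$(\phi-\rho)\hat d^2\le(\phi+\rho)\eta^2+(\hat v+w^*)^TE(\hat v-w^*).$$
Let $A^2=\frac{1+\rho}{1-\rho}\ge\frac{\phi+\rho}{\phi-\rho}$. By (4),
$$\hat d^2-A^2\eta^2\le C\zeta(\hat d+A\eta)+C\zeta^2.$$
If $\hat d\le\zeta$, there is nothing to prove. Otherwise, divide by $\hat d+A\eta$.

**Theorem 1(b) and (c).** Every $y\in\mathrm{conv}(\mathcal W)$ satisfies
$$q_\sigma(y)\ge(1+\rho)\langle y,\bar x\rangle^2-(\sigma+\rho)-2\zeta. \tag{12}$$
In particular, $q_\sigma(w^*)\ge(1-\sigma)/2$, so Lemma 3 applies to every solution of (2). This proves (c). At $\sigma=\rho$, the coefficient of $\eta$ in (7) is $(1-\rho)^{-1/2}$, and (3) gives (b).

**Theorem 2.** By (12), $q_\rho(w^{(0)})\ge\nu/2$. Lemmas 1 and 3 show that the first output $y$ satisfies (7) with $\sigma=\rho$, and (3) gives the first claim. Moreover, $\langle y,\bar x\rangle^2\ge1-C(\eta+\zeta)^2$. Hence (12) gives $q_\sigma(y)\ge(1-\sigma)/2$ for the second shift, and the same two lemmas apply again. In both runs $B\le\Phi+3$, which bounds the number of projections. ∎

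## Appendix E. Proof of Theorem 3 (Exact Minimax Constants)

Condition (8) implies $n/m\to\infty$, $m/K\to\infty$ and $K\to\infty$.

For the upper bounds, apply Theorem 1 to Example 2. We have $\zeta+\eta^3=o(\eta)$. The failure event of Lemma 2 adds at most $e^{-K}\le1/n\le\epsilon_p^2=o(\eta^2)$ to a mean squared error. Parts (a) and (b) thus bound $\mathcal R^{\rm conf}$ and $\mathcal R^{\rm prop}$. Part (c) bounds $\mathcal R^{\rm all}$, on letting $\sigma\uparrow1$ after taking the limit.

For the lower bounds, fix $a<a'<b'<b$. From now on, $\rho\in(0,1)$ denotes the value of $\rho_p$ for the interval $[a',b']$. By continuity, it suffices to prove the bounds with this $\rho$.

We use a scale $\alpha=\Theta(\eta)$ and an integer $1\le D\le m$, both chosen in Section E.5. Put $N=n-1$. We will construct a prior under which $\bar x\approx(1,\alpha H)$, where $H$ is nearly a unit vector. A component of $H$ of length $\rho$ lies in a known $D$-dimensional subspace, so the generator can represent it. We then show that the data reveal almost nothing about this component or about the rest of $H$.

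### E.1. Chebyshev weights

For $j=0,\dots,p$, let
$$t_j=\frac{a'+b'}2+\frac{b'-a'}2\cos\frac{j\pi}p,$$
and let $\ell_j$ be the Lagrange basis polynomials for these nodes. The sign of $\ell_j(1)$ is $(-1)^j$, which is also the value of the rescaled Chebyshev polynomial at $t_j$. Interpolating that polynomial at the point $1$ gives $\sum_j|\ell_j(1)|=1/\rho$.

Define $u,h,g\in\mathbb R^{p+1}$ by
$$u_j=\sqrt{\rho|\ell_j(1)|},\qquad h_j=(-1)^ju_j,\qquad g_j=(1-t_j)h_j .$$
The weights $u_j^2$ form the extrapolation design of Hoel and Levine [15]. We have $\|u\|=\|h\|=1$ and $|g_j|\le u_j$. Also, $\sum_ju_jh_jf(t_j)=\rho f(1)$ for every polynomial $f$ of degree at most $p$. Consequently,
$$\langle u,h\rangle=\rho,\qquad\sum_ju_jg_jf(t_j)=0\quad\text{whenever }\deg f\le p-1. \tag{13}$$

### E.2. The prior

Let $\gamma=a'/2$, and define $\beta_j\ge0$ by
$$\chi_j:=\frac1{1+\beta_j}=\frac{t_j-\gamma}{b'-\gamma}\in(0,1].$$
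Draw $Z\in\mathbb R^{m\times N}$ and $Q_0,\dots,Q_p\in\mathbb R^{N\times D}$ jointly, with density proportional to
$$\exp\Big(-\frac12\|Z\|_{\rm F}^2-\frac N2\sum_j\|Q_j\|_{\rm F}^2-\frac12\sum_j\beta_j\|ZQ_j\|_{\rm F}^2\Big).$$
Write $Q=[Q_0,\dots,Q_p]$ and $S=Z^TZ/N$. Both conditional distributions are Gaussian:

- **(P1)** Given $Q$, the rows $z_i$ of $Z$ are i.i.d. $\mathcal N(0,\Gamma_0)$, where $\Gamma_0=(I+\sum_j\beta_jQ_jQ_j^T)^{-1}$.
- **(P2)** Given $Z$, the columns of $Q$ are independent, and those of $Q_j$ have distribution $\mathcal N\big(0,\frac1N(I+\beta_jS)^{-1}\big)$.

For $c\in\mathbb R^{p+1}$, put $Q[c]=\sum_jc_jQ_j$. Independently of $(Z,Q)$ and of each other, draw $v$ uniformly from $\{\pm D^{-1/2}\}^D$, a vector $\xi\sim\mathcal N(0,I_m)$, and a standard Gaussian matrix $Z'\in\mathbb R^{m\times N}$ with rows $z_i'$. Set
$$U=Q[u],\qquad H=Q[h]v,\qquad J=Q[g]v,$$
and define the samples
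$$x_i=\big(\xi_i,\ \alpha\xi_iJ+\sqrt{b'-\gamma}\,z_i+\sqrt\gamma\,z_i'\big).$$
By (P1), given $(Q,v)$ these are i.i.d. $\mathcal N(0,\Sigma)$, where
$$\Sigma=\begin{pmatrix}1\\ \alpha J\end{pmatrix}\begin{pmatrix}1\\ \alpha J\end{pmatrix}^{T}+\begin{pmatrix}0&0\\0&\Gamma\end{pmatrix},\qquad\Gamma=\gamma I+(b'-\gamma)\Gamma_0 .$$
The marginal distribution of $(Q,v)$ is our prior.

### E.3. The spectrum and the leading eigenvector

**Lemma 4.** *Let $A$ be either $Q$ or $Z^T/\sqrt N$. For $t\ge0$, with probability at least $1-4e^{-t}$,*
$$\|A^TA-I\|\le C\Big(\sqrt{\frac{m+t}n}+\frac{m+t}n\Big).$$

*Proof.* For $A=Q$, condition on $Z$ and express the columns in an eigenbasis of $S$, which has rank at most $m$. For $A=Z^T/\sqrt N$, condition on $Q$ and use an eigenbasis of $I-\Gamma_0$, which has rank at most $(p+1)D$.

In both cases, $A$ has at most $(p+1)m$ columns. Its entries are independent centered Gaussians of variance at most $1/N$, with equality outside a set of at most $(p+1)m$ rows. Split $A^TA$ into the contributions of these exceptional rows and of the others. Apply (F2) to the former and (F1) to the latter. ∎

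Taking $t=m$, we obtain an event $\mathcal A=\{\|Q^TQ-I\|\le C\sqrt{m/n}\}$ of probability at least $1-4e^{-m}$. Integrating the tails gives
$$\mathbb E\|U\|^2\le\mathbb E\|Q\|^2\le C,\qquad\mathbb E\|ZZ^T/N-I\|^{2p-2}\le C(m/n)^{p-1}. \tag{14}$$

The estimates in the rest of this subsection hold uniformly on $\mathcal A$. On that event, $Q$ is within $o(1)$ in spectral norm of a matrix with orthonormal columns. If its columns were exactly orthonormal, $\Gamma$ would act as $t_j$ on the column space of $Q_j$, and as $b'$ on the orthogonal complement of these spaces. Inversion is $1$-Lipschitz on matrices that are at least $I$. Hence the spectrum of $\Gamma$ is within $o(1)$ of $[a',b']$, and
$$(I-\Gamma)^{-1}J=H+o(1),\quad\|H\|=1+o(1),\quad U^TU=I+o(1),\quad\langle H,Uv\rangle=\rho+o(1). \tag{15}$$

We have $\Sigma_{11}=1$ and $\|\Sigma-\mathrm{diag}(1,\Gamma)\|=O(\alpha)$. Therefore $1\le\lambda_1\le1+O(\alpha)$, and by Weyl's inequality, (5) eventually holds. Write the leading eigenvector as $\bar x=(\bar x_0,\bar x')$ with $\bar x_0\ge0$. The last $N$ rows of the eigenvalue equation read
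$$\bar x'=\alpha(\bar x_0+\alpha J^T\bar x')(\lambda_1I-\Gamma)^{-1}J.$$
Thus $\|\bar x'\|=O(\alpha)$ and $\bar x_0=1-O(\alpha^2)$, and (15) gives
$$\bar x=(1,\alpha H)+o(\alpha). \tag{16}$$

### E.4. What the data reveal

We give the estimator the information $\mathcal D=(Z,U,\xi,Y)$, where
$$Y=\alpha\|\xi\|J+\sqrt\gamma\,Z'^T\xi/\|\xi\| .$$
The vector $Z'^T\xi/\|\xi\|$ is standard Gaussian and independent of $(Z,Q,v,\xi)$.

The samples are a function of $\mathcal D$ and $(I-\xi\xi^T/\|\xi\|^2)Z'$. Given $\xi$, the latter matrix is independent of $(Z,Q,v,Y)$. Any estimator based on the samples and on $U$ is therefore a randomized function of $\mathcal D$. Let $P_v$ be the distribution of $\mathcal D$ given $v$.

**Lemma 5.** *If $v$ and $v'$ differ in one coordinate, then*
$$\mathrm{KL}(P_v\|P_{v'})\le C\,\frac KD\cdot\frac{\alpha^2}{\epsilon_{p+1}^2}=o(K/D).$$
*Moreover, if $D=\Theta(K)$, then $\mathbb E\big\|\mathbb E[H\mid\mathcal D]\big\|\to0$.*

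*Proof.* For $c\in\mathbb R^{p+1}$ and $s\ge0$, define
$$\psi_c(s)=\sum_j\frac{c_ju_j}{1+\beta_js},\qquad F_c(s)=\frac{\psi_c(s)}{\psi_u(s)},$$
and note that $0<\psi_u\le1$.

By (P2), given $Z$, the tuples $(Q_0e_l,\dots,Q_pe_l)$, $l=1,\dots,D$, are i.i.d. Gaussian. The cross-covariance of $Q[c]e_l$ and $Ue_l$ is $\psi_c(S)/N$. Gaussian conditioning gives
$$\mathbb E\big[Q[c]\mid Z,U\big]=F_c(S)U,$$
and the residual columns are i.i.d. and independent of $U$ given $Z$. Since $\|v\|=1$, the vector $Q[c]v$ is Gaussian given $(Z,U,v)$, with mean $F_c(S)Uv$ and a covariance that does not depend on $v$. This covariance is at most $\|c\|^2I/N$.

*Step 1: A bound on $F_g$.* We have $\frac1{1+\beta_js}=\frac{\chi_j}{1-(1-\chi_j)(1-s)}$, and hence
$$\frac1{1+\beta_js}=\sum_{i=0}^{p-2}\chi_j(1-\chi_j)^i(1-s)^i+\frac{(1-\chi_j)^{p-1}(1-s)^{p-1}}{1+\beta_js}.$$
The sum over $i$, which is empty for $p=1$, is a polynomial in $t_j$ of degree at most $p-1$. By (13), it contributes nothing to $\psi_g$. Using $|g_j|\le u_j$ in the remaining term, and $\langle u,g\rangle=0$ at $s=0$, we obtain
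$$|F_g(s)|\le|1-s|^{p-1},\qquad F_g(0)=0 .$$
The nonzero eigenvalues of $S$ are those of $ZZ^T/N$, and there are at most $m$ of them. By (14),
$$\mathbb E\|F_g(S)Ue_l\|^2=\frac1N\,\mathbb E\operatorname{tr}\big(F_g(S)^2\psi_u(S)\big)\le C\Big(\frac mn\Big)^p. \tag{17}$$

*Step 2: The divergence.* The distribution of $(Z,U,\xi)$ does not depend on $v$. Given $(Z,U,\xi,v)$, the vector $Y$ is Gaussian with mean $\alpha\|\xi\|F_g(S)Uv$. Its covariance is at least $\gamma I$ and does not depend on $v$. If $v$ and $v'$ differ in coordinate $l$, then (17) gives
$$\mathrm{KL}(P_v\|P_{v'})\le\frac{\alpha^2m}{2\gamma}\cdot\frac4D\,\mathbb E\|F_g(S)Ue_l\|^2\le\frac{C\alpha^2m}D\Big(\frac mn\Big)^p .$$
By (6) and (8), this is the first claim.

*Step 3: The component of $H$ in the known subspace.* Write $H=\rho Uv+Q[h']v$, where $h'=h-\rho u$. Let $D=\Theta(K)$.

The quantity $\mathbb E\big|\mathbb E[\sqrt Dv_l\mid\mathcal D]\big|$ equals the total variation distance between the distributions of $\mathcal D$ given $v_l>0$ and given $v_l<0$. By convexity, Pinsker's inequality and Step 2, it is $o(1)$ uniformly in $l$. Thus $\mathbb E\|\mathbb E[v\mid\mathcal D]\|^2\to0$. Since $U$ is part of $\mathcal D$, the Cauchy–Schwarz inequality and (14) give $\mathbb E\|\mathbb E[Uv\mid\mathcal D]\|\to0$.

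*Step 4: The remaining component.* We have $\langle h',u\rangle=0$, $\|h'\|\le1$ and $|h_j'|\le2u_j$. Hence $F_{h'}(0)=0$ and $|F_{h'}|\le2$. As in (17), the conditional mean of $Q[h']v$ given $(Z,U,\xi,v)$ has expected squared norm at most $4m/N$.

Under the same conditioning, $Q[h']v$ and $Y$ are jointly Gaussian. Their cross-covariance $\Lambda$ has norm at most $\alpha\|\xi\|/N$, because $Q[h']v$ and $J$ both have covariance at most $I/N$. Conditioning also on $Y$ increases the expected squared norm of the conditional mean by
$$\mathbb E\operatorname{tr}\big(\Lambda\,\mathrm{Cov}(Y\mid Z,U,\xi,v)^{-1}\Lambda^T\big)\le\frac{\alpha^2m}{\gamma N}.$$
So $\mathbb E\|\mathbb E[Q[h']v\mid\mathcal D,v]\|^2=O(m/n)$. By Jensen's inequality, this remains true without conditioning on $v$. Together with Step 3, it proves the second claim. ∎

### E.5. The generators and the three lower bounds

**Orientation.** Each generator below is deterministic and takes values in the first $1+D$ coordinates. Let $\tilde U=U(U^TU)^{-1/2}$, and complete it to an orthogonal matrix $O\in\mathbb R^{N\times N}$, measurably in $U$. Given an estimator, we feed it the samples $\mathrm{diag}(1,O)^Tx_i$ and multiply its output by $\mathrm{diag}(1,O)$.

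Given $(Q,v)$, the rotated samples are still i.i.d. Gaussian, and the spectrum and the loss are unchanged. We may therefore identify a point $(w_0,w',0)$ of the range with $(w_0,\tilde Uw')$. On $\mathcal A$, we have $\|\tilde U-U\|=o(1)$.

**The loss.** Normalize the estimate to a unit vector $\hat x=(\hat x_0,\hat x')$ with $\hat x_0\ge0$. If $\|\hat x'\|\le3\alpha$, set $\hat H=\hat x'/\alpha$. Then (16) gives, on $\mathcal A$,
$$\mathrm d(\hat x,\bar x)=\alpha\big(\|\hat H-H\|+o(1)\big). \tag{18}$$
Otherwise, set $\hat H=0$. Comparing both vectors with the first coordinate axis gives, on $\mathcal A$,
$$\mathrm d(\hat x,\bar x)\ge\alpha(2-o(1)). \tag{19}$$
In both cases, $\|\hat H\|\le3$ and $\mathrm d(\hat x,\bar x)\ge\alpha(\|\hat H-H\|-o(1))$ on $\mathcal A$.

When $D=\Theta(K)$, Lemma 5 gives $\mathbb E\langle\hat H,H\rangle=o(1)$. The complement of $\mathcal A$ contributes $o(1)$ to this expectation, since $\mathbb E\|H\|^2\le1$ by (P2). Expanding the square, we obtain
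$$\mathbb E\big[\mathbf 1_{\mathcal A}\,\mathrm d(\hat x,\bar x)^2\big]\ge\alpha^2\big(1+\mathbb E\|\hat H\|^2-o(1)\big), \tag{20}$$
uniformly over estimators. The event $\mathcal A$ depends only on $Q$. Thus (20) bounds the worst-case risk from below, provided that the representation error is at most $\eta$ on $\mathcal A$.

**A generator that covers the hypercube.** Take $D=\lfloor k\log_2(Lr/(2\pi))\rfloor$. Since $Lr\ge n^{c_0}$, we have $D=\Theta(K)$, and eventually $2\le D\le m$.

By a volume argument, a maximal $(2\pi/L)$-separated subset of $B_2^k(r)$ has at least $2^D$ points. Assign a distinct such point $z_v$ to each $v\in\{\pm D^{-1/2}\}^D$. Let $\omega_v:[0,\pi]\to\mathcal S^{D-1}$ be a $1$-Lipschitz path from $v$ to $e_1$. Define
$$\Psi(z)=\begin{cases}\omega_v(L\|z-z_v\|)&\text{if }\|z-z_v\|<\pi/L\text{ for some }v,\\ e_1&\text{otherwise.}\end{cases}$$
The balls are disjoint. The map $\Psi$ is continuous and $L$-Lipschitz on each piece, so it is $L$-Lipschitz along every segment. For each angle $s$, the generator
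$$G_s(z)=(\cos s,\ \sin s\cdot\Psi(z),\ 0)$$
is therefore $L$-Lipschitz, and its range contains $(\cos s,\sin s\cdot\tilde Uv)$ for every $v$. Fix a small $\delta>0$.

**Arbitrary estimators.** Use $G_{\rho\alpha}$. By (15) and (18), the representation error on $\mathcal A$ is at most
$$\alpha\big(\|H-\rho Uv\|+o(1)\big)=\alpha\big(\sqrt{1-\rho^2}+o(1)\big).$$
We may thus take $\alpha^2=(1-\delta)\eta^2/(1-\rho^2)$. By (20),
$$\liminf\frac{\mathcal R^{\rm all}}{\eta^2}\ge\frac{1-\delta}{1-\rho^2}.$$

**Proper estimators.** Use $G_\alpha$. The representation error on $\mathcal A$ is at most
$$\alpha\big(\|H-Uv\|+o(1)\big)=\alpha\big(\sqrt{2-2\rho}+o(1)\big),$$
so we may take $\alpha^2=(1-\delta)\eta^2/(2-2\rho)$. Every proper estimate has $\|\hat H\|=\sin\alpha/\alpha\to1$. The right side of (20) is then $\alpha^2(2-o(1))$, and
$$\liminf\frac{\mathcal R^{\rm prop}}{\eta^2}\ge\frac{1-\delta}{1-\rho}.$$

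**High confidence.** Keep this last value of $\alpha$, but take $D=1$. Use the generator
$$G(z)=(\cos\varphi,\sin\varphi,0),\qquad\varphi=\frac\pi2+\Big(\frac\pi2-\alpha\Big)\frac{z_1}r,$$
which is $L$-Lipschitz once $Lr\ge\pi/2$. Up to sign, its range consists of the points $(\cos\varphi,\sin\varphi\cdot\tilde U)$ with $\alpha\le|\varphi|\le\pi/2$. The choice $\varphi=v\alpha$ shows, as before, that the representation error is at most $\eta$ on $\mathcal A$.

In this parametrization, the sign of $\varphi$ at the output of a proper estimator is a test of $v\in\{\pm1\}$. The Bretagnolle–Huber inequality [21] states that any test errs with average probability at least $\frac14e^{-\mathrm{KL}(P_1\|P_{-1})}$. By Lemma 5, the probability that the test errs and $\mathcal A$ holds is at least
$$\tfrac14e^{-o(K)}-4e^{-m},$$
which eventually exceeds $e^{-K}$. So the conditional error probability exceeds $e^{-K}$ for some realization of $(Q,v)$ in $\mathcal A$.

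When the test errs, either (19) applies, or $\hat H=-t\tilde Uv$ for some $t\in[1-o(1),3]$. In the latter case,
$$\|\hat H-H\|^2=1+t^2+2t\rho+o(1)\ge2+2\rho-o(1).$$
Since $2+2\rho<4$, both cases give $\mathrm d(\hat x,\bar x)^2\ge\alpha^2(2+2\rho-o(1))$. Hence
$$\liminf\frac{\mathcal R^{\rm conf}}{\eta^2}\ge(1-\delta)\frac{1+\rho}{1-\rho}.$$

Letting $\delta\downarrow0$, $a'\downarrow a$ and $b'\uparrow b$ completes the proof of Theorem 3. ∎

## Appendix F. Proof of Proposition 1 (The Unfiltered Estimator)

For $p=1$, the matrix $V$ of Example 2 is an increasing affine function of $\hat\Sigma$, and $\frac{1+\rho_1}{1-\rho_1}=\kappa$. The upper bound follows from Theorem 1(a) and Lemma 2.

For the lower bound, take $\Sigma=\mathrm{diag}(1,a,b,\dots,b)$, so that $\bar V=\mathrm{diag}(1,-\rho_1,\rho_1,\dots,\rho_1)$. Fix $\delta\in(0,1)$, put $\eta'^2=(1-\delta)\kappa\eta^2$, and define
$$w^*=\sqrt{1-\eta^2}\,e_1+\eta e_2,\qquad w'=\sqrt{1-\eta'^2}\,e_1+\eta'e_3 .$$
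As the first latent coordinate varies, let $G$ trace the shortest arcs from $w^*$ to $e_2$, from $e_2$ to $e_3$, and from $e_3$ to $w'$. Their total length is at most $3\pi/2\le2Lr$, so $G$ can be taken to be $L$-Lipschitz.

Let $w$ lie on the first arc, and write $d=\mathrm d(w,e_1)\ge\eta$. Then $\|w-w'\|\le Cd$. On the event of Lemma 2,
$$w'^TVw'-w^TVw\ge(1+\rho_1)\big(d^2-(1-\delta)\eta^2\big)-C\zeta d-2\zeta^2.$$
Since $\zeta=o(\eta)$, this is eventually positive for all such $w$. The maximizer therefore lies on one of the other two arcs, where the loss is at least $\eta'$. Letting $\delta\downarrow0$ completes the proof. ∎
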